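\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\proofstart}{\noindent{\bf Proof\hspace{2em}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\def\Pr{\mbox{{\bf Pr}}}

\begin{document}

\begin{titlepage}
\title{Breaking Chains: A Proof of Knuth's Conjecture\\
for the Single-Choice Chains-into-Bins Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em chains-into-bins process}, $n$ bins are arranged in a cycle and
the balls arrive in chains, each of which must occupy consecutive bins.
Suppose that every chain starts at an independent, uniformly random bin.
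Knuth asked in 1998 whether the expected maximum load can only go up when
one chain is broken into two independently placed parts. We prove that this
is so, for every number of bins and all chain lengths. In fact, breaking a
chain makes the maximum load stochastically larger and the minimum load
stochastically smaller, and this remains true if the two parts are put at
any prescribed positions. It follows that independent balls are the worst
case among all ways of forming chains, as conjectured by Barve, Grove and
Vitter in their analysis of mergesort on parallel disks.

Batu, Berenbrink and Cooper asked the same question for greedy allocation
with $d$ random choices per chain. We show that the answer is negative for
every $d\ge2$. Indeed, for fixed $d$ and infinitely many $n$, there is a
sequence of chains of varying lengths, with $n$ balls in total, on which
every online $d$-choice rule has maximum load at least
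$(1-o(1))\ln n/\ln\ln n$ with high probability. Breaking these chains into
single balls reduces the maximum load of the greedy rule to $O(\ln\ln n)$.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

In a {\em balls-into-bins process}, objects are assigned to resources at
random, and the quality of the assignment is measured by the {\em maximum
load}, the number of objects on the busiest resource. When every ball picks
its bin independently and uniformly at random (i.u.r.), this quantity is
very well understood. For example, $n$ balls in $n$ bins give a maximum load
of $(1+o(1))\ln n/\ln\ln n$ with high probability
(w.h.p.).\footnote{That is, with probability tending to $1$ as
$n\to\infty$.}

Often the objects are not independent. A file that is striped over an array
of disks has a random first disk, but all its other blocks follow in cyclic
order. This leads to the {\em chains-into-bins} problem~\cite{BBC}, also
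called the {\em dependent}~\cite{BGV} or {\em cyclic}~\cite{Knuth} occupancy
problem. The bins form a cycle, and a chain of length $\ell$ puts one ball
into each of $\ell$ consecutive positions, starting at a random bin.

The balls of a chain avoid each other, so one expects chains to be better
balanced than loose balls. Barve, Grove and Vitter~\cite{BGV} conjectured
that, for a given total number of balls, the expected maximum load is largest
when all chains have length one. Knuth~\cite[Section~5.4.9,
Exercises~27 and~28]{Knuth} posed a stronger statement as a research problem.
Let $E_n(\ell_1,\ldots,\ell_m)$ be the expected maximum load for chains of
lengths $\ell_1,\ldots,\ell_m$. Is it always true that
\begin{equation}\label{knuth}
E_n(\ell_1+\ell_2,\ell_3,\ldots,\ell_m)\le
E_n(\ell_1,\ell_2,\ell_3,\ldots,\ell_m)\,?
\end{equation}
Batu, Berenbrink and Cooper~\cite{BBC} call this Knuth's conjecture. They
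list it as open, both in the form above and for their greedy process, in
which each chain takes the best of $d$ random starting bins.

In this paper we settle both versions. For a single choice we
prove~\eqref{knuth} for all $n$ and all lengths. The comparison holds for the
whole distribution: for any $r\le s$, breaking a chain cannot increase the
probability that all loads lie between $r$ and $s$. It also holds for every
fixed placement of the two parts. Thus, against any collection of randomly
placed chains, the best way to lay down two further chains is end to end.

For every $d\ge2$ we show that the conjecture is false. It already fails for
three chains of length two in three bins, with random tie-breaking. For chains
of varying lengths and fixed $d$ it fails by an unbounded factor, because such
chains can remove the entire first-order benefit of having several choices.

\paragraph{Conditioning.}
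A natural approach to~\eqref{knuth} is to fix the positions of chains
$3,\ldots,m$ and to compare the two ways of adding the remaining balls. This
cannot work. Suppose that six bins have loads $(1,0,1,0,1,0)$. Adding a chain
of length two always gives maximum load $2$. Adding two independent balls
gives maximum load $1$ with probability $6/36$ and maximum load $3$ with
probability $3/36$, so the expectation is only $23/12$. Hence a proof has to
use the randomness of the other chains.

We keep exactly one random bit per chain. We fix a reflection of the cycle
and reveal each chain only up to that reflection. After the cycle is folded
along the axis, the hidden bits and the bin loads together form an integer
flow in a network. Two chains that lie end to end correspond to two edges with
a common vertex, and a correlation inequality for such edges finishes the
proof.

\paragraph{Applications.}
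In the simple randomized mergesort of~\cite{BGV}, each sorted run is striped
over the disks from a random starting disk. The blocks needed next from one
run form a chain, and the number of parallel reads needed to fetch a batch of
blocks is the maximum load. The chain lengths depend on the input. Our result
shows that, for any lengths that are independent of the starting disks, every
upper bound on the tail or the mean of the classical maximum load applies
without loss. The result also extends to random arcs on a circle, which
Sanders and V\"ocking~\cite{SV03} use to model rotational delays, parallel
disk accesses and cache interference.

\subsection{Related Work}

Barve, Grove and Vitter~\cite{BGV} and Knuth~\cite{Knuth} give upper bounds on
the expected maximum load for arbitrary chain lengths. Sanders and
V\"ocking~\cite{SV03} prove nearly exact tail bounds for the maximum overlap
of random arcs. Estimates of this kind do not compare two given lists of
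lengths. The only earlier progress on~\eqref{knuth} that we know of is a
manuscript of Englert~\cite{Eng}, known to us through~\cite{BBC}, which
compares $n/2$ chains of length two with $n$ single balls.

Huffer and Shepp~\cite{HS87} show that the probability that random arcs cover
a circle is a Schur-convex function of their lengths. In particular, joining
two arcs cannot make coverage less likely. This concerns the event that the
minimum load is at least one. Corollary~\ref{arcs} below extends the statement
about joining to all lower and upper bounds on the load.

Azar et al.~\cite{ABKU99} analyse GREEDY[$d$], which puts each ball into the
least loaded of $d$ i.u.r.\ bins. For $n$ balls, $n$ bins and $d\ge2$, its
maximum load is $\ln\ln n/\ln d+O(1)$, w.h.p. Batu, Berenbrink and
Cooper~\cite{BBC} obtain the upper bound $\ln\ln m/\ln d+O(1)$ for $m$ chains
of a common length $\ell$ with $m\ell=\Theta(n)$. Theorem~\ref{mixed} shows
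that no such bound holds for arbitrary lengths.

Our proof borrows two ideas. Folding a system along a reflection and then
applying a correlation inequality is the method of Messager and
Miracle-Sol\'e~\cite{MMS77} for ferromagnetic spin systems; see van
Engelenburg and Lis~\cite{EL23} for a treatment of the XY model by directed
currents. The correlation inequality we need, Lemma~\ref{flow}, plays the role
that Ginibre's inequality~\cite{Gin70} has for spin systems. It is a version,
for flows with log-concave weights, of a log-submodularity inequality of Kahn
and Neiman~\cite[Corollaries~5 and~9]{KN12} for competing urns and graph
orientations; see Chan~\cite{Chan25} for later work on that model. We prove
the version we need by passing a unit discrepancy along an edge, as in the
recursive coupling of Chen and Gu~\cite{CG24}. The main new step is the
reduction of the chains-into-bins problem to this inequality.

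\section{Model and Results}\label{model}

The bins are the elements of $\Z_n=\set{0,\ldots,n-1}$, and bin indices are
taken modulo $n$. As in~\cite{BBC}, the first ball of a chain is its {\em
header}. A chain of length $\ell\ge1$ with header in bin $x$ contributes the
load vector $c_{x,\ell}$ given by
\[
c_{x,\ell}(j)=\left|\set{i: 0\le i<\ell,\ x+i\equiv j \pmod n}\right|.
\]
Lengths larger than $n$ are allowed. In the {\em single-choice process} for
the list $(\ell_1,\ldots,\ell_m)$, the headers $X_1,\ldots,X_m$ are chosen
i.u.r., and the load vector is $L=\sum_i c_{X_i,\ell_i}$. To {\em break} a
chain is to replace an entry $a+b$ of the list by two consecutive entries
$a,b\ge1$. A list obtained by a sequence of breaks is a {\em refinement} of
the original list.

A function $\phi:\Z\to[0,\infty)$ is {\em log-concave} if its support is an
interval and $\phi(t)^2\ge\phi(t-1)\phi(t+1)$ for all $t$. The main example
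is the indicator function of an interval. For a load vector $f$ we write
\[
\Phi(f)=\prod_{j\in\Z_n}\phi(f(j)).
\]
Our main result, proved in Section~\ref{single}, is the following.

\begin{theorem}\label{main}
Let $n\ge1$. Let $L$ be the load vector of the single-choice process for any
list of lengths, and let $L'$ be the load vector for a refinement of that
list. Then $\E\Phi(L)\ge\E\Phi(L')$ for every log-concave $\phi$. In
particular, for all $0\le r\le s\le\infty$,
\begin{equation}\label{band}
\Pr\brac{r\le L(j)\le s\mbox{ for all }j}\ \ge\
\Pr\brac{r\le L'(j)\le s\mbox{ for all }j}.
\end{equation}
Consequently, Knuth's inequality~\eqref{knuth} holds. It is strict whenever
$\ell_1+\ell_2\le n$.
\end{theorem}

We obtain Theorem~\ref{main} by averaging a stronger statement, in which the
two parts of the broken chain have fixed positions.

\begin{theorem}\label{fixed}
Let $L$ be the load vector of the single-choice process for any, possibly
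empty, list of lengths. For all $a,b\ge1$, all bins $x,y$, and every
log-concave $\phi$,
\[
\E\Phi\brac{L+c_{x,a+b}}\ \ge\ \E\Phi\brac{L+c_{x,a}+c_{y,b}}.
\]
\end{theorem}

Every list can be refined to a list of ones. Hence~\eqref{band} with $r=0$
gives the conjecture of Barve, Grove and Vitter, in a distributional form.

\begin{corollary}\label{bgv}
In the single-choice process with $n$ bins and chains of total length $w$, the
maximum load is stochastically dominated by the maximum load of $w$ balls
thrown i.u.r.\ into $n$ bins.
\end{corollary}

In the continuous model, half-open arcs of given positive lengths are placed
on a circle of circumference one, with independent uniform starting points.
The load of a point is the number of times it is covered.

\begin{corollary}\label{arcs}
For all $0\le r\le s\le\infty$, breaking one arc into two independently placed
arcs does not increase the probability that every point of the circle has load
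between $r$ and $s$.
\end{corollary}

We now turn to several choices. The chains arrive in the order of the list,
and each receives $d$ i.u.r.\ candidate bins for its header. An {\em online
rule} selects one candidate without seeing the candidates of later chains. It
may be randomized and may know the whole list. The rule
GREEDY\_CHAINS[$d$] of~\cite{BBC} selects a candidate for which the largest
current load among the bins to be covered is smallest. We break ties uniformly
at random. On chains of length one this rule is GREEDY[$d$].

\begin{theorem}\label{small}
Let $n=3$ and $d\ge2$. Under GREEDY\_CHAINS[$d$] with random tie-breaking, the
list $(2,2,2)$ has a strictly larger expected maximum load than the list
$(1,1,1,1,1,1)$. Hence, for every $d\ge2$, breaking a single chain can
strictly decrease the expected maximum load.
\end{theorem}

The next theorem shows that the failure is not caused by small $n$, by
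tie-breaking, or by the greedy rule.

\begin{theorem}\label{mixed}
Fix $d\ge2$. For infinitely many $n$ there is a list of lengths with sum $n$
on which every online rule with $d$ choices has maximum load at least
\[
(1-o(1))\frac{\ln n}{\ln\ln n},
\]
w.h.p. For GREEDY\_CHAINS[$d$], with any tie-breaking, breaking these chains
into single balls reduces the expected maximum load by a factor that tends to
infinity with $n$.
\end{theorem}

The lower bound is sharp. By Corollary~\ref{bgv}, the rule that always takes
the first candidate has maximum load at most $(1+o(1))\ln n/\ln\ln n$, w.h.p.,
on every list with sum $n$. Theorems~\ref{small} and~\ref{mixed} are proved in
Section~\ref{several}.

\section{Analysis of the Single-Choice Process}\label{single}

In this section we prove Theorems~\ref{main} and~\ref{fixed} and
Corollary~\ref{arcs}. We first establish an inequality for flows, and then
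show how a folded system of chains gives rise to a flow. We use the following
definitions.

\begin{itemize}
\item A {\em network} is a finite directed multigraph $G=(V,E)$, with loops
allowed, whose underlying undirected graph is connected. Each edge $e$ carries
a log-concave {\em weight} $\psi_e$ with $\sum_t\psi_e(t)<\infty$.

\item For $u,v\in V$, let $\delta_{u,v}\in\Z^V$ be the unit vector at $u$
minus the unit vector at $v$. For an edge $e$ from $u$ to $v$, let
$\partial e=\delta_{u,v}$.

\item A {\em flow} is a vector $(t_e)\in\Z^E$. Its {\em excess} is
$\sum_e t_e\,\partial e$, and its weight is $\prod_e\psi_e(t_e)$.

\item For $\nu\in\Z^V$ with coordinate sum zero, $N(\nu)$ is the total weight
of the flows with excess $\nu$. It is finite, since it is at most
$\prod_e\sum_t\psi_e(t)$.
\end{itemize}

We begin with a standard fact about likelihood ratios.

\begin{lemma}\label{couple}
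Let $T$ and $T'$ be integer random variables that take every integer value
with positive probability. Suppose that $\Pr(T'=t)/\Pr(T=t)$ is nondecreasing
in $t$ and that $\Pr(T'=t+1)/\Pr(T=t)$ is nonincreasing in $t$. Then $T$ and
$T'$ can be coupled so that $T\le T'\le T+1$.
\end{lemma}
\proofstart If the ratio of two probability mass functions is monotone, their
difference changes sign at most once, and so their distribution functions are
ordered. The two assumptions therefore give
\[
\Pr(T'\le t)\le\Pr(T\le t)\le\Pr(T'\le t+1)\qquad\mbox{for all }t.
\]
Generate $T$ and $T'$ by applying their quantile functions to the same uniform
random variable. \proofend

\begin{lemma}\label{flow}
In any network, for all vertices $u,v,z$, not necessarily distinct, and all
$\nu\in\Z^V$ with coordinate sum zero,
\begin{equation}\label{rhombus}
N(\nu)\,N(\nu+\delta_{u,v}+\delta_{z,v})\ \le\
N(\nu+\delta_{u,v})\,N(\nu+\delta_{z,v}).
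\end{equation}
\end{lemma}
\proofstart We first reduce to strictly positive weights. If some weight
vanishes identically, both sides are zero. Otherwise, continue each weight
beyond each finite end of its support as a geometric sequence with ratio
$\varepsilon$. For small $\varepsilon>0$ the new weights are positive,
log-concave and summable, and they decrease to the old weights as
$\varepsilon\to0$. By dominated convergence, it suffices to treat positive
weights. In that case $N(\nu)>0$ for every $\nu$ with sum zero, because $\nu$
is the excess of a flow on a spanning tree.

We use induction on the number of edges. If $u=v$, then~\eqref{rhombus} is an
equality; this covers the network without edges. Otherwise there is an edge
$e$ joining $u$ to a vertex $w\ne u$. Reversing $e$ and replacing $\psi_e(t)$
by $\psi_e(-t)$ does not change $N$, so we assume $\partial e=\delta_{u,w}$.

\medskip\noindent{\em Case 1: $G-e$ is disconnected.}
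Let $U$ be the vertex set of the component of $u$ in $G-e$, and write $\nu(U)$
for the sum of $\nu$ over $U$. Every flow with excess $\nu$ has $t_e=\nu(U)$.
Let $\bar N$ be the function for the network in which $e$ is contracted, and
let $\bar\nu$ be obtained from $\nu$ by merging the coordinates $u$ and $w$
into their sum. Dropping $t_e$ is a bijection between flows with excess $\nu$
and flows in the contracted network with excess $\bar\nu$. Hence
\[
N(\nu)=\psi_e(\nu(U))\cdot\bar N(\bar\nu).
\]
The second factor satisfies~\eqref{rhombus} by induction. For the first
factor, \eqref{rhombus} is an equality unless $v\notin U$ and $z\in U$, and
then it is the log-concavity of $\psi_e$. Multiplying the two inequalities
gives the claim.

\medskip\noindent{\em Case 2: $G-e$ is connected.}
Let $N'$ be the function for $G-e$. For vertices $p,q$ and a vector $\eta$
with sum zero, put
\[
\rho_{p,q}(\eta)=\frac{N'(\eta+\delta_{p,q})}{N'(\eta)}.
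\]
For every vertex $o$, the induction hypothesis gives
\begin{eqnarray}
\rho_{p,q}(\eta+\delta_{o,q})&\le&\rho_{p,q}(\eta),\label{sink}\\
\rho_{p,q}(\eta+\delta_{p,o})&\le&\rho_{p,q}(\eta).\label{source}
\end{eqnarray}
Here~\eqref{sink} is a restatement of~\eqref{rhombus}. To
get~\eqref{source}, apply~\eqref{rhombus} at the vector
$\eta+\delta_{p,q}+\delta_{p,o}$ with the increments $\delta_{q,p}$ and
$\delta_{o,p}$.

Let $\nu_t=\nu-t\,\delta_{u,w}$, so that $N(\nu)=\sum_t\psi_e(t)N'(\nu_t)$.
Note that
\begin{equation}\label{steps}
\nu_t=\nu_{t+1}+\delta_{u,w},\qquad
\nu_{t+1}=\nu_t+\delta_{w,u},\qquad
\nu_{t+1}+\delta_{u,v}=\nu_t+\delta_{w,v}.
\end{equation}
Define random variables $T$ and $T'$ by
\[
\Pr(T=t)=\frac{\psi_e(t)N'(\nu_t)}{N(\nu)},\qquad
\Pr(T'=t)=\frac{\psi_e(t)N'(\nu_t+\delta_{u,v})}{N(\nu+\delta_{u,v})}.
\]
With $C=N(\nu)/N(\nu+\delta_{u,v})$, we have
\[
\frac{\Pr(T'=t)}{\Pr(T=t)}=C\,\rho_{u,v}(\nu_t),\qquad
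\frac{\Pr(T'=t+1)}{\Pr(T=t)}
=C\,\frac{\psi_e(t+1)}{\psi_e(t)}\,\rho_{w,v}(\nu_t).
\]
By~\eqref{source} and~\eqref{steps}, $\rho_{u,v}(\nu_t)$ is nondecreasing in
$t$ and $\rho_{w,v}(\nu_t)$ is nonincreasing in $t$. The ratio
$\psi_e(t+1)/\psi_e(t)$ is nonincreasing by log-concavity. So
Lemma~\ref{couple} gives a coupling with $T'\in\set{T,T+1}$.

Under this coupling, $\nu_{T'}+\delta_{u,v}$ equals either
$\nu_T+\delta_{u,v}$ or $\nu_T+\delta_{w,v}$. In both cases~\eqref{sink} gives
$\rho_{z,v}(\nu_{T'}+\delta_{u,v})\le\rho_{z,v}(\nu_T)$. Taking expectations,
\[
\frac{N(\nu+\delta_{u,v}+\delta_{z,v})}{N(\nu+\delta_{u,v})}
=\E\rho_{z,v}(\nu_{T'}+\delta_{u,v})
\le\E\rho_{z,v}(\nu_T)
=\frac{N(\nu+\delta_{z,v})}{N(\nu)},
\]
which is~\eqref{rhombus}. \proofend

Next we fold the cycle. Fix $k\in\Z_n$.

\begin{itemize}
\item Let $\sigma$ be the reflection $\sigma j=k-j$ of the bins. It acts on
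load vectors by $(\sigma f)(j)=f(\sigma j)$. The mirror image of a chain is a
chain of the same length:
\begin{equation}\label{mirror}
\sigma c_{x,\ell}=c_{k-x-\ell+1,\,\ell}.
\end{equation}

\item Let {\em wall} $j$ be the boundary between bins $j-1$ and $j$. The
reflection exchanges walls $j$ and $k+1-j$. Let $[j]=\set{j,\,k+1-j}$, and let
$V$ be the set of these classes.

\item Let $H$ contain one bin from each pair $\set{j,\sigma j}$ with
$\sigma j\ne j$.

\item Let $P$ be the graph on $V$ that has, for each $j\in H$, an edge $e_j$
from $[j]$ to $[j+1]$.
\end{itemize}

The graph $P$ is the folded cycle. The next lemma says that the difference
between a chain and its mirror image is a unit flow in $P$ between the two
ends of the chain. This holds even if the chain crosses the axis or winds
round the cycle.

\begin{lemma}\label{fold}
(1) $P$ is a tree, so a flow on $P$ is determined by its excess.
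(2) For every chain $c=c_{x,\ell}$,
\[
\sum_{j\in H}(c-\sigma c)(j)\,\partial e_j=\delta_{[x],[x+\ell]}.
\]
\end{lemma}
\proofstart For every bin $j$ we have $[\sigma j]=[j+1]$ and
$[\sigma j+1]=[j]$. Hence the vectors $\gamma_j=\delta_{[j],[j+1]}$ satisfy
$\gamma_{\sigma j}=-\gamma_j$, and $\gamma_j=0$ if $\sigma j=j$. It also
follows that $[j]$ and $[j+1]$ are always equal or adjacent in $P$, so $P$ is
connected.

Let $n_0$ and $n_1$ be the numbers of solutions in $\Z_n$ of $2j\equiv k$ and
$2j\equiv k+1$, respectively. For both parities of $n$ we have $n_0+n_1=2$.
Since $|H|=(n-n_0)/2$ and $|V|=(n+n_1)/2$, we get $|V|=|H|+1$. This proves
part~(1).

For part~(2), we use $\partial e_j=\gamma_j$ and the properties of $\gamma_j$
above to obtain
\[
\sum_{j\in H}\brac{c(j)-c(\sigma j)}\gamma_j
=\sum_{j\in\Z_n}c(j)\,\gamma_j
=\sum_{i=0}^{\ell-1}\gamma_{x+i}
=\delta_{[x],[x+\ell]}.
\]
\proofend

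Now fix $m\ge2$ chains $c_i=c_{x_i,\ell_i}$ and a log-concave function $\phi$.
For $\xi\in\set{0,1}^m$, let
\[
f_\xi=\sum_{i=1}^m\brac{\xi_i\,c_i+(1-\xi_i)\,\sigma c_i}
\]
be the load vector obtained by reflecting the chains with $\xi_i=0$. Define
\[
Z(\xi_1,\xi_2)=\sum_{\xi_3,\ldots,\xi_m\in\set{0,1}}\Phi(f_\xi).
\]

\begin{lemma}\label{key}
If $x_2\equiv x_1+\ell_1\pmod n$, then $Z(1,1)\ge Z(1,0)$.
\end{lemma}
\proofstart Loads are nonnegative, so we may set $\phi(t)=0$ for $t<0$. This
preserves log-concavity. Write
\[
f_\xi=f+g_\xi,\qquad\mbox{where}\quad f=\sum_{i=1}^m\sigma c_i
\quad\mbox{and}\quad g_\xi=\sum_{i=1}^m\xi_i\,(c_i-\sigma c_i).
\]
We have $g_\xi(\sigma j)=-g_\xi(j)$. In particular, $g_\xi$ vanishes on the
bins fixed by $\sigma$. For $j\in H$, let
\[
\psi_j(t)=\phi(f(j)-t)\,\phi(f(\sigma j)+t).
\]
This function is log-concave and has finite support. Grouping each bin with
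its mirror image gives
\begin{equation}\label{product}
\Phi(f_\xi)=\kappa\prod_{j\in H}\psi_j(-g_\xi(j)),
\qquad\mbox{where}\quad\kappa=\prod_{j:\,\sigma j=j}\phi(f(j)).
\end{equation}

We build a network from $P$ as follows. The edge $e_j$ gets the weight
$\psi_j$. For each $i=3,\ldots,m$, we add an edge from $[x_i]$ to
$[x_i+\ell_i]$ whose weight is the indicator function of $\set{0,1}$. For
$1\le i\le m$, let $\Delta_i=\delta_{[x_i],[x_i+\ell_i]}$.

Fix $\xi_1,\xi_2\in\set{0,1}$. A flow of nonzero weight has values
$\xi_3,\ldots,\xi_m\in\set{0,1}$ on the added edges, and some values $t_j$ on
the edges $e_j$. Its excess is $-\xi_1\Delta_1-\xi_2\Delta_2$ if and only if
\[
\sum_{j\in H}t_j\,\partial e_j=-\sum_{i=1}^m\xi_i\Delta_i.
\]
By Lemma~\ref{fold}, this equation has the unique solution $t_j=-g_\xi(j)$.
Summing~\eqref{product} over $\xi_3,\ldots,\xi_m$, we obtain
\begin{equation}\label{ZN}
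Z(\xi_1,\xi_2)=\kappa\,N(-\xi_1\Delta_1-\xi_2\Delta_2).
\end{equation}

Let $u=[x_1]$, $v=[x_2]$ and $z=[x_2+\ell_2]$. The second chain starts where
the first one ends, so $\Delta_1=\delta_{u,v}$ and $-\Delta_2=\delta_{z,v}$.
Lemma~\ref{flow} with $\nu=-\Delta_1$ gives
\[
N(-\Delta_1)\,N(-\Delta_2)\le N(0)\,N(-\Delta_1-\Delta_2),
\]
and therefore, by~\eqref{ZN},
\begin{equation}\label{four}
Z(1,0)\,Z(0,1)\le Z(0,0)\,Z(1,1).
\end{equation}
Finally, complementing all $m$ bits replaces $f_\xi$ by $\sigma f_\xi$, and
$\Phi(\sigma f_\xi)=\Phi(f_\xi)$. Hence $Z(0,1)=Z(1,0)$ and $Z(0,0)=Z(1,1)$,
and~\eqref{four} becomes $Z(1,0)^2\le Z(1,1)^2$. \proofend

\paragraph{Proof of Theorem~\ref{fixed}.}
Let $c_1=c_{x,a}$ and $c_2=c_{x+a,b}$, and choose $k=x+y+a+b-1$. Then
$c_1+c_2=c_{x,a+b}$ and, by~\eqref{mirror}, $\sigma c_2=c_{y,b}$. Let
$c_3,\ldots,c_m$ be the random chains that make up $L$.

For each fixed $\xi_3,\ldots,\xi_m$, reflecting the chains with $\xi_i=0$
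leaves their headers independent and uniform, again by~\eqref{mirror}. Thus
\[
\E Z(1,1)=2^{m-2}\,\E\Phi(L+c_{x,a+b}),\qquad
\E Z(1,0)=2^{m-2}\,\E\Phi(L+c_{x,a}+c_{y,b}).
\]
By Lemma~\ref{key}, $Z(1,1)\ge Z(1,0)$ for every outcome of
$c_3,\ldots,c_m$, and the theorem follows. \proofend

\paragraph{Proof of Theorem~\ref{main}.}
For a single break, average Theorem~\ref{fixed} over independent uniform $x$
and $y$. For a general refinement, apply this once per break. Taking $\phi$ to
be the indicator function of $[r,s]$ gives~\eqref{band}. With $r=0$ we get
\begin{equation}\label{tail}
\Pr\brac{\max_j L(j)>s}\le\Pr\brac{\max_j L'(j)>s},
\end{equation}
and summing over $s=0,1,2,\ldots$ gives~\eqref{knuth}.

Suppose that $\ell_1+\ell_2\le n$, and let
$s=1+\sum_{i\ge3}\lceil\ell_i/n\rceil$. Before the break, no load can exceed
$s$. After the break, bin $0$ has load $s+1$ if all headers are in bin $0$. So
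\eqref{tail} is strict for this $s$, and~\eqref{knuth} is strict. \proofend

\paragraph{Proof of Corollary~\ref{arcs}.}
We compare the arc lengths $(a_1+a_2,a_3,\ldots,a_m)$ and
$(a_1,a_2,\ldots,a_m)$. For large $n$, let $\ell_i=\lfloor na_i\rfloor$ for
$i\ne2$, and let $\ell_2=\lfloor n(a_1+a_2)\rfloor-\ell_1$. We approximate the
two systems by chains of lengths $(\ell_1+\ell_2,\ell_3,\ldots,\ell_m)$ and
$(\ell_1,\ell_2,\ldots,\ell_m)$. An arc that starts at $U\in[0,1)$ corresponds
to a chain with header $\lfloor nU\rfloor$.

Consider either system. An arc of integer length $a$ corresponds to a chain of
length exactly $na$, and both add $a$ to every load. The endpoints of the
remaining arcs are almost surely distinct. The headers and lengths of the
chains, divided by $n$, converge to the starting points and lengths of the
arcs. Hence, almost surely, for all large $n$ the endpoints appear in the same
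cyclic order, and the discrete and continuous loads take the same set of
values. By bounded convergence, the two probabilities in~\eqref{band} converge
to their continuous counterparts. \proofend

\section{Allocating Chains with Several Choices}\label{several}

This section contains the two negative results.

\subsection{Proof of Theorem~\ref{small}}

Let $\alpha=(1/3)^d$ and $\beta=(2/3)^d$. We write load vectors in
nonincreasing order.

First consider the list $(2,2,2)$. The first chain gives the loads $(1,1,0)$.
All three positions are then tied for the second chain, so it gives $(2,2,0)$
with probability $1/3$ and $(2,1,1)$ with probability $2/3$. The final maximum
load is $3$, unless the loads are $(2,1,1)$ and the third chain is offered the
one position that avoids the fullest bin. In that case it is $2$. So the
expected maximum load is
\begin{equation}\label{dominoes}
3-\tfrac23(1-\beta).
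\end{equation}

Now consider six single balls, and let $M$ be the final maximum load. Rank the
bins by nonincreasing load. Tie-breaking does not affect the sorted load
vector, so we may assume that a ball goes to the first, second or third bin
with probability $\alpha$, $\beta-\alpha$ or $1-\beta$, respectively. Let
$p(i,j,k)$ be the probability that the loads are $(i,j,k)$ after $i+j+k$
balls. Then
\begin{eqnarray*}
p(1,1,1)&=&(1-\alpha)(1-\beta),\\
p(2,1,0)&=&(1-\alpha)(\alpha+\beta),\\
p(2,1,1)&=&p(1,1,1)+(1-\beta)\,p(2,1,0)
\ =\ (1-\alpha)(1-\beta)(1+\alpha+\beta),\\
p(2,2,0)&=&(\beta-\alpha)\,p(2,1,0),\\
p(2,2,1)&=&(1-\alpha)\,p(2,1,1)+(1-\beta)\,p(2,2,0),\\
p(2,2,2)&=&(1-\beta)\,p(2,2,1).
\end{eqnarray*}
Since $M\ge2$, we have $\E M=3-p(2,2,2)+\E(M-3)^+$. Here $(M-3)^+$ is the
number of balls that join a bin of load at least $3$. Only the last three
balls can do so, and each of them sees at most one such bin. Therefore
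\begin{equation}\label{singles}
\E M=3-p(2,2,2)+\alpha\,(\pi_3+\pi_4+\pi_5),
\end{equation}
where $\pi_t$ is the probability that some load is at least $3$ after $t$
balls.

For $d=2$, the recursion gives $p(2,2,2)=25400/59049$, $\pi_3=1/81$,
$\pi_4=49/729$ and $\pi_5=1481/6561$. Thus $\E M=3-23397/59049$,
whereas~\eqref{dominoes} equals $3-21870/59049$.

For $d\ge3$, we have $\alpha\le1/27$ and $\beta\le8/27$, so
\[
p(2,2,2)\ge(1-\alpha)^2(1-\beta^2)(1-\beta)
\ge\frac{676}{729}\cdot\frac{665}{729}\,(1-\beta)\ge\frac56\,(1-\beta).
\]
The last term of~\eqref{singles} is at most $3\alpha\le1/9$.
Hence~\eqref{dominoes} exceeds $\E M$ by at least
$(1-\beta)/6-1/9\ge1/162$.

Three breaks lead from the first list to the second, so at least one of them
strictly decreases the expected maximum load. \proofend

\subsection{Proof of Theorem~\ref{mixed}}

The chains arrive in rounds of increasing length. Each chain is long enough to
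cover a high bin left by the previous round. We show that, whatever the rule
does, every round raises the local maximum load on most of the cycle.

Let $R$ be a large integer, and put
\[
\mu=\left\lceil(\ln R)^{d+2}\right\rceil,\qquad q=3R\mu,\qquad n=q^R.
\]
Then $\ln n=(1+o(1))R\ln R$, so $R=(1+o(1))\ln n/\ln\ln n$. For
$r=1,\ldots,R$, round $r$ consists of $\mu n/q^r$ chains of length $3q^{r-1}$.
Each round contains $n/R$ balls, so the total length is $n$.

For $0\le r\le R$, partition the bins into {\em $r$-blocks}
$\set{iq^r,\ldots,(i+1)q^r-1}$. Let $B_r(x)$ be the union of the $r$-block
containing $x$ and the cyclically next $r$-block. Define
\[
\lambda_r(x)=\min\set{r,\ \mbox{maximum load in $B_r(x)$ after round $r$}}.
\]
The function $\lambda_r$ is constant on $r$-blocks, and $\lambda_0=0$.

Let $0\le r<R$. A chain of round $r+1$ has length $3q^r\le q^{r+1}$. If its
header is in bin $x$, it covers all of $B_r(x+q^r)$ and lies inside
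$B_{r+1}(x)$. In particular, $B_r(x+q^r)\subseteq B_{r+1}(x)$ for every $x$.
It follows that
\begin{eqnarray}
\lambda_{r+1}(x)&\ge&\lambda_r(x+q^r)\qquad\quad\ \ \mbox{for all $x$},
\label{keep}\\
\lambda_{r+1}(x)&\ge&\lambda_r(x+q^r)+1\qquad
\mbox{if $x$ receives a header in round $r+1$}.\label{gain}
\end{eqnarray}

Condition on the first $r$ rounds, and let $K=n/q^{r+1}\ge1$. There are
$(R+1)^K$ functions $h:\Z_n\to\set{0,\ldots,R}$ that are constant on
$(r+1)$-blocks. For each of them, let
\[
A_h=\set{x: h(x)\le\lambda_r(x+q^r)}.
\]
These sets do not depend on the candidates of round $r+1$. If
$|A_h|\ge n/\ln R$, the probability that none of the $\mu K$ chains of this
round has all its $d$ candidates in $A_h$ is at most
\[
\brac{1-(\ln R)^{-d}}^{\mu K}\le e^{-K\ln^2R}.
\]
Call the round {\em good} if, for every $h$ with $|A_h|\ge n/\ln R$, some
chain of the round has all its candidates in $A_h$. By the union bound, for
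large $R$ the round fails to be good with probability at most
\[
\brac{(R+1)e^{-\ln^2R}}^K\le(R+1)e^{-\ln^2R}.
\]
So all $R$ rounds are good, w.h.p.

Suppose that round $r+1$ is good, and take $h=\lambda_{r+1}$.
By~\eqref{gain}, no header of this round is placed in $A_h$. Thus no chain of
the round has all its candidates in $A_h$, and so $|A_h|<n/\ln R$. Together
with~\eqref{keep}, this gives
\[
\frac1n\sum_x\lambda_{r+1}(x)\ \ge\
\frac1n\sum_x\lambda_r(x)+1-\frac1{\ln R}.
\]
If all rounds are good, the final maximum load is therefore at least
$R-R/\ln R$. This proves the first statement, and shows that the expected
maximum load is at least $(1-o(1))\ln n/\ln\ln n$.

When all chains are broken into single balls, the process becomes GREEDY[$d$]
with $n$ balls. By~\cite{ABKU99}, its maximum load $M$ is at most
$\ln\ln n/\ln d+O(1)$, w.h.p. To bound the expectation, let
$s=\lceil3\ln n/\ln\ln n\rceil$. A bin of load at least $s$ must occur at
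least $s$ times among the $dn$ candidates, so
$\Pr(M\ge s)\le n(ed/s)^s=n^{-2+o(1)}$. Since $M\le n$,
\[
\E M\le O(\ln\ln n)+o(1)\cdot s+n^{-1+o(1)}=o\brac{\frac{\ln n}{\ln\ln n}},
\]
which proves the second statement. \proofend

\section{Conclusions and Open Problems}

We have shown that, with one random choice per chain, breaking a chain makes
the maximum load stochastically larger. This proves Knuth's conjecture and the
conjecture of Barve, Grove and Vitter. With $d\ge2$ choices the corresponding
statement is false.

Two natural strengthenings of Theorem~\ref{main} fail. First, refinement
cannot be replaced by majorization, in contrast to the covering theorem
of~\cite{HS87}. For $n=4$, the list $(2,2,2,2)$ gives every bin load $2$ in
$36$ of the $256$ placements, while the more unequal list $(3,1,2,2)$ does so
in only $24$. Second, the theorem does not extend to the rectangles on a
toroidal grid proposed in~\cite{BBC}. On a $2\times3$ torus, a $1\times3$
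rectangle and a $2\times1$ rectangle always give maximum load $2$. If the
latter is broken into two cells, the calculation from the introduction gives
an expected maximum load of $23/12$.

Theorem~\ref{fixed} says that a chain is at least as good as any fixed layout
of its balls in two pieces. We do not know whether this extends to fixed
layouts with three or more pieces. If it does, then cyclic striping is an
optimal layout for one file whenever all other files are striped with random
starting disks.

For several choices, the lists in Theorem~\ref{mixed} use about
$\ln n/\ln\ln n$ different lengths, while a single length allows a doubly
logarithmic maximum load~\cite{BBC}. It would be interesting to determine the
best maximum load that an online rule can guarantee for a given number of
different lengths.

\end{document}
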